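# The exact limit of federated learning from noisy copies of a dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a fixed number of students can learn the pattern of a paramagnetic Mattis teacher on $N$ spins when each holds a corrupted copy of the same $\alpha N$ examples. The corruption acts independently on the entries and has finite alphabets. It is assumed to be either independent across students or of full support. We compute the asymptotically optimal overlap over all classical interactive protocols whose messages disclose $o(N^2)$ bits about the data, and we attain it with $O(N\log^2N)$ bits. Pooled inference is governed by the Fisher score of one entry. Federated inference is governed by the projection of that score onto sums of single-student functions. For independent spin-flip noise, two students lose nothing by keeping their data apart. With three or more noisy, informative copies, there is a range of loads in which the pooled data reveal the teacher but every protocol that retrieves it discloses a constant fraction of those data.

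---

**Introduction—** In federated learning, several clients train a common model without handing over their data [1]. Catania, Decelle, Manzan, Seoane and Tantari [2] proposed a solvable unsupervised version of this problem, building on the teacher–student Hopfield model [3]. In their student-dependent noise (SDN) scenario, $y$ students receive differently corrupted copies of one dataset, and their weights are coupled ferromagnetically. A replica calculation predicts that the coupling lowers the retrieval threshold and removes the effect of the noise as $y\to\infty$. This describes one way of cooperating. It leaves open how much of the noise *any* form of cooperation can remove, and whether keeping the data apart has a statistical price.

For pooled data the theory is well developed. An entrywise channel affects low-rank estimation only through its Fisher information [4], the optimal error is known [5], and sharp thresholds have been found for several multi-view models [6]. For distributed data, most communication lower bounds assume that the clients' datasets are independent given the parameter [7]. Noisy copies violate this assumption. Bounds for correlated high-dimensional data, such as [8], give rates up to constants and therefore do not locate a phase transition.

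Two earlier results are closest to ours. Amari and Han [9] studied the estimation of a fixed-dimensional parameter from i.i.d. pairs held by two terminals, each of which sends one zero-rate message. The additive projection of the score already appears in their theory. Hadar, Liu, Polyanskiy and Shayevitz [10], building on [11], bounded how well two interacting parties can distinguish correlated bits from independent ones.

Here we solve the SDN problem over all protocols that disclose a vanishing fraction of the data. There is no restriction on the number of rounds or on local computation. We obtain the whole learning curve, a criterion for federation to be lossless, and a phase in which learning is possible only by disclosing data.

**Definition of the model and of the protocols—** The teacher pattern $\xi$ is uniform on $\{\pm1\}^N$. The teacher draws $M=\lfloor\alpha N\rfloor$ independent examples $s^\mu\in\{\pm1\}^N$ with probability proportional to $\exp[\hat\beta(\xi\cdot s)^2/2N]$. We fix $0<\hat\beta<1$ and put
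$$\theta=\hat\beta/(1-\hat\beta).$$

Each entry $e=(\mu,i)$ passes independently through a known channel $W(x|s)$. The output $x=(x^1,\dots,x^y)$ lies in a product of finite alphabets. Student $u$ receives the matrix $X^u=(X^u_e)$, and all students use the same indexing. Write $X=(X^1,\dots,X^y)$, $W_\pm=W(\cdot|\pm1)$ and $P=(W_++W_-)/2$.

We call the channel *admissible* if at least one of the following holds:

- the noise is independent across students, so that $W(x|s)=\prod_uW^u(x^u|s)$;
- $P(x)>0$ for every $x$.

The SDN model of [2] is of the first kind. There $x^u=\pm s$, with $\mathbb E[x^u|s]=r_us$.

In a *protocol*, the students write messages on a public board. Each message depends on the writer's data, the board and private coins. Public coins are included in the final transcript $\tau$, which takes countably many values. Grouping the conditional probabilities of the messages by writer gives
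$$\mathbb P(\tau|X)=\prod_u\varphi_u(\tau,X^u).\tag{1}$$
Our impossibility results use only this factorization.

The *disclosure* of a protocol is the mutual information $I(X;\tau)$, in nats. It is at most the number of bits sent, while the data have entropy $O(N^2)$. The output is a unit vector $\sigma(\tau)\in\mathbb R^N$, whose quality is the squared overlap
$$Q=(\sigma\cdot\xi)^2/N.$$
An estimate formed privately by one student is covered too, since writing it on the board takes $O(N\log N)$ bits.

**Additive projection and order parameter—** On the support of $P$, define the score
$$h=\frac{W_+-W_-}{W_++W_-}.$$
If the clean spin has mean $a$, the channel output has law $P_a=(1+ah)P$.

Call a function *additive* if it has the form $\sum_uf_u(x^u)$. Let $\bar h$ be the orthogonal projection of $h$ onto the additive functions in $L^2(P)$, and set
$$F_{\rm pool}=\mathbb E_Ph^2,\qquad F_{\rm fed}=\mathbb E_P\bar h^2\le F_{\rm pool}.\tag{2}$$

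Let $\Psi(x)=\mathbb E\tanh(x+\sqrt x\,\zeta)$, with $\zeta$ standard Gaussian. Define $q(\alpha,\lambda)$ as the largest solution in $[0,1]$ of
$$q=\Psi\!\left(\frac{\alpha\lambda^2q}{1+\lambda q}\right).\tag{3}$$
The function $\Psi$ is increasing and concave, with $\Psi(0)=0$ and $\Psi'(0)=1$ [12]. For $\lambda>0$, the right side of (3) is therefore strictly concave, with slope $\alpha\lambda^2$ at the origin. Thus $q=0$ when $\alpha\lambda^2\le1$. Otherwise $q$ is the unique positive solution, and it is strictly increasing in both arguments. It is continuous everywhere.

**Results—** Put $q_{\rm fed}=q(\alpha,\theta F_{\rm fed})$ and $q_{\rm pool}=q(\alpha,\theta F_{\rm pool})$.

**Theorem 1.** *Fix $\alpha>0$, $\hat\beta\in(0,1)$, the number of students and an admissible channel. For every $\varepsilon>0$, the following hold.*

*(a) There is a protocol with $O(\log N)$ rounds, $O(N\log^2N)$ bits and polynomial computation for which $\mathbb P(Q\ge q_{\rm fed}-\varepsilon)\to1$.*

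*(b) There is $b>0$ such that, for all large $N$, every protocol with $I(X;\tau)\le bN^2$ satisfies*
$$\mathbb P(Q\ge q_{\rm fed}+\varepsilon)\le\varepsilon.$$

*(c) With access to all of $X$, some estimator has $\mathbb P(Q\ge q_{\rm pool}-\varepsilon)\to1$, and every estimator has $\mathbb P(Q\ge q_{\rm pool}+\varepsilon)\to0$.*

Part (c) is the benchmark expected from [4,5]. Parts (a) and (b) show that there are two retrieval thresholds,
$$\alpha_{\rm pool}=(\theta F_{\rm pool})^{-2}\ \le\ \alpha_{\rm fed}=(\theta F_{\rm fed})^{-2}.\tag{4}$$
Federation is lossless at every load if and only if $h$ is additive. Otherwise the interval $\alpha_{\rm pool}<\alpha\le\alpha_{\rm fed}$ is nonempty. In that interval, reaching any fixed positive overlap with fixed positive probability requires a disclosure of order $N^2$.

For independent noise the quantities in (2) are explicit. Let $F_u$ be the value of $F_{\rm pool}$ for student $u$ alone. Call $W^u$ *symmetric* if an involution of its alphabet exchanges $W^u(\cdot|+1)$ and $W^u(\cdot|-1)$.

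**Corollary 2.** *Suppose that the noise is independent across students and that $0<F_u<1$ for all $u$. Then*
$$F_{\rm fed}=\frac{T}{1+T},\qquad T=\sum_u\frac{F_u}{1-F_u}.\tag{5}$$

*(i) For spin flips, $F_u=r_u^2$. The two thresholds coincide for $y\le2$, and $\alpha_{\rm pool}<\alpha_{\rm fed}$ for $y\ge3$. If all $r_u=r$, then*
$$1-F_{\rm fed}=\frac{1-r^2}{1+(y-1)r^2},\qquad 1-F_{\rm pool}\le(1-r^2)^{y/2}.\tag{6}$$

*(ii) The supremum of $\alpha_{\rm fed}/\alpha_{\rm pool}$ over all $y$ and all symmetric channels is*
$$\max_{T>0}\big[(1-e^{-T})(1+1/T)\big]^2=1.685\ldots$$

**(i) Spin flips.** Equation (6) shows that cooperation can indeed remove the noise as $y\to\infty$, as predicted in [2]. However, the residual noise decays only as $1/y$, while pooling removes it exponentially fast. For the values $\hat\beta=0.8$ and $r=0.7$ used in [2], the thresholds are as follows.

| $y$ | 1 | 2 | 3 | 5 | $\infty$ |
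|---|---|---|---|---|---|
| $\alpha_{\rm fed}$ | 0.260 | 0.144 | 0.113 | 0.091 | 0.0625 |
| $\alpha_{\rm pool}$ | 0.260 | 0.144 | 0.100 | 0.076 | 0.0625 |

**(ii) Missing entries and correlated noise.** Suppose that each student sees each entry independently with probability $p\in(0,1)$. Then
$$F_{\rm fed}=\frac{yp}{1+(y-1)p},\qquad F_{\rm pool}=1-(1-p)^y,$$
so a gap opens already for two students.

With correlated noise the gap can be infinite. Let $x^1$ be a fair sign, and let $x^2$ be $x^1s$ passed through a spin-flip channel with $0<r<1$. Then $h=rx^1x^2$ and $F_{\rm fed}=0$, so federated retrieval fails at every load.

**Comparison of transcripts—** The impossibility result rests on an inequality that does not involve the Mattis structure. For small $a$, define the *additive model*
$$\bar P_a=(1+a\bar h)P.$$
Each student has the same marginal under $\bar P_a$ as under $P_a$. However, the pooled Fisher information of the additive model is only $F_{\rm fed}$.

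For a vector $a=(a_e)$, let $P_a^\tau$ and $\bar P_a^\tau$ be the laws of the transcript when the entries are independent with laws $P_{a_e}$ and $\bar P_{a_e}$, respectively. Let $I_a$ be the disclosure in the first case.

**Theorem 3.** *For every admissible channel there are $a_0,C>0$ with the following property. For any number of entries, any $a$ with $\max_e|a_e|\le a_0$, any protocol and any $\kappa>0$,*
$$\mathrm{KL}(P_a^\tau\,\|\,\bar P_a^\tau)\le C\Big[\kappa^2I_a+\sum_{e:|a_e|>\kappa}a_e^2+\sum_ea_e^4\Big].\tag{7}$$

A paramagnetic teacher produces biases $a_e$ of order $N^{-1/2}$. A disclosure of $o(N^2)$ therefore separates the two models by only $o(N)$ nats. We show that in the additive model an overlap above $q_{\rm fed}$ has probability $e^{-\Omega(N)}$, even for an observer who sees all the data. These two facts give Theorem 1(b).

The proofs are in the Supplemental Material. Section A proves Theorem 3, Sections B and C prove Theorem 1, and Section D proves Corollary 2.

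**Discussion—** The optimal protocol exchanges one hidden variable per example as well as one weight per site. In the Restricted Boltzmann Machine picture of [2], the students share their hidden units. What they cannot do cheaply is combine their copies nonlinearly entry by entry, for instance by a majority vote.

The classical factorization (1) is essential. A quantum query to $h(X_e)$ can be answered by passing $O(\log N)$ qubits among the students [13]. The top eigenvector of a bounded Hermitian matrix with a constant gap can be approximated with $N^{3/2+o(1)}$ such queries [14]. Applied to a shifted Hermitian dilation of the pooled score matrix of Sec. C, this gives a positive overlap for every $\alpha>\alpha_{\rm pool}$ with $N^{3/2+o(1)}$ qubits.

The constant $b$ in Theorem 1(b) depends on $\varepsilon$. When $q_{\rm fed}<q_{\rm pool}$ this is unavoidable, because a protocol may pool the data with a small probability. We have not determined the optimal overlap at a fixed positive number of bits per entry. Theorem 3 also applies to sparse and multi-pattern teachers that are mixtures of weakly biased product measures, but we have not computed their learning curves.

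---

# Supplemental Material

Throughout, $c$ and $C$ are positive constants that do not depend on $N$ or on the protocol. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Constants are additive, so $\mathbb E_P\bar h=\mathbb E_Ph=0$.

## A. Comparison of the true and additive models

### 1. Decomposition into squares

A *square* is a set of four points $x(A,B)$, with $A,B=\pm1$, of the following form. The sign $A$ selects one of two symbols for one student, and $B$ selects one of two symbols for a student of larger index. All other symbols are fixed. To a square we attach the measures
$$U=\tfrac14\sum_{A,B}\delta_{x(A,B)},\qquad \Box=\tfrac14\sum_{A,B}AB\,\delta_{x(A,B)}.$$

**Lemma 4.** *For an admissible channel, $(h-\bar h)P=\sum_kc_k\Box_k$ for finitely many squares contained in the support of $P$.*

*Proof.* The signed measure $\nu=(h-\bar h)P$ integrates every additive function to zero.

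Suppose first that the noise is independent, so that the supports of $W_+$ and $W_-$ are product sets. If they are disjoint, the symbol of some single student determines $s$. Then $h$ is additive and $\nu=0$. Otherwise, choose a point $o$ in their intersection. If $P$ has full support, choose any point $o$. In both cases, for each $x$ in the support of $P$, the box $\prod_u\{o^u,x^u\}$ lies in that support.

For a set $J$ of students, let $x_J$ agree with $x$ on $J$ and with $o$ elsewhere. For distinct $u,v\notin J$, the measure
$$(\delta_{x_{J\cup\{u,v\}}}-\delta_{x_{J\cup\{v\}}})-(\delta_{x_{J\cup\{u\}}}-\delta_{x_J})$$
is zero or a multiple of some $\Box$. Hence, modulo the span of the measures $\Box$, the increment $\delta_{x_{J\cup\{u\}}}-\delta_{x_J}$ does not depend on $J$. Telescoping gives
$$\delta_x\equiv\delta_o+\sum_u(\delta_{x_{\{u\}}}-\delta_o).$$
The right side is an additive function of $x$. Integrating against $\nu$ gives $\nu\equiv0$. ∎

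### 2. Weakly correlated pairs of bits

The next lemma adapts the method of [10,11] to several parties and unequal correlations.

**Lemma 5.** *Under $\mathsf P$, let the pairs $(A_e,B_e)$ be independent with laws $(1+\rho_eAB)/4$, where $|\rho_e|\le1/2$. Under $\mathsf P^0$, let all bits be independent and uniform. Give $A_e$ to a student $u(e)$ and $B_e$ to a student $v(e)>u(e)$, and let $Z$ denote all the bits. For every protocol there are weights $w_e\in[0,2]$ such that*
$$\mathrm{KL}(\mathsf P_\tau\|\mathsf P^0_\tau)\le\tfrac32\sum_e\rho_e^2w_e+\sum_e\rho_e^4,\qquad\sum_ew_e\le16y\,I(Z;\tau).$$
*All mutual informations are computed under $\mathsf P$.*

*Proof.* Let $Z^v$ be the bits of student $v$. By (1), the vectors $Z^v$ are independent under $\mathsf P^0$ given $\tau$. The divergence of a law from a product measure is at least its divergence from the product of its own marginals. The chain rule therefore gives
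$$\begin{aligned}\mathrm{KL}(\mathsf P_\tau\|\mathsf P^0_\tau)&=\mathrm{KL}(\mathsf P_Z\|\mathsf P^0_Z)-\mathbb E\,\mathrm{KL}(\mathsf P_{Z|\tau}\|\mathsf P^0_{Z|\tau})\\&\le\sum_e\Big(\frac{\rho_e^2}2+\rho_e^4\Big)-\sum_vI(Z^v;Z^{<v}|\tau).\end{aligned}\tag{A1}$$

Fix $v$ and order the entries with $v(e)=v$. Let $A$ and $B$ be the two vectors of bits on these entries, and let $\Gamma$ be the other bits of student $v$. Put $G_e=(\Gamma,A_{<e},B_{>e})$. Expanding by the chain rule and discarding nonnegative terms,
$$I(Z^v;Z^{<v}|\tau)\ge I(B;A|\tau,\Gamma)\ge\sum_{e:v(e)=v}I(A_e;B_e|\tau,G_e).\tag{A2}$$

Given $G_e$, three objects are independent: the pair $(A_e,B_e)$, the remaining unknown bits $B_{<e}$ of student $v$, and the remaining unknown bits of the other students. By (1), $\mathsf P(\tau|G_e,A_e,B_e)$ is then a function of $A_e$ times a function of $B_e$. So the law of $(A_e,B_e)$ given $(\tau,G_e)$ is proportional to
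$$(1+\rho_eA_eB_e)(1+pA_e)(1+p'B_e),$$
where $p,p'\in[-1,1]$ depend on $(\tau,G_e)$. Define $w_e=\mathbb E(p^2+p'^2)$.

The covariance of the two bits under this law is
$$\frac{\rho_e(1-p^2)(1-p'^2)}{(1+\rho_epp')^2}.$$
Its absolute value equals the $\ell^1$ distance between the law and the product of its marginals. Since $(1+\rho_epp')^{-1}\ge1-|pp'|/2$, Pinsker's inequality gives
$$I(A_e;B_e|\tau,G_e)\ge\frac{\rho_e^2}2\,\mathbb E\big[1-2p^2-2p'^2-2|pp'|\big]\ge\frac{\rho_e^2}{2}(1-3w_e).$$
Together with (A1) and (A2), this proves the first bound.

For the second bound, the mean of $A_e$ given $(G_e,B_e)$ is $\rho_eB_e$. Conditioning also on $\tau$ changes this mean by
$$\frac{p(1-\rho_e^2)}{1+\rho_epB_e},$$
which has absolute value at least $|p|/2$. Pinsker's inequality gives
$$\tfrac18\mathbb Ep^2\le I(A_e;\tau|\Gamma,A_{<e},B_{\ge e})\le I(A_e;\tau|\Gamma,A_{<e},B).$$
The last step holds because $B_{<e}$ is independent of $A_e$ given $(\Gamma,A_{<e},B_{\ge e})$. The right sides sum to $I(A;\tau|\Gamma,B)\le I(Z;\tau)$.

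The same argument in the reverse order applies to $p'$. Summing over $v$ completes the proof. ∎

### 3. Proof of Theorem 3

We condition on auxiliary labels, a standard device in information complexity [15]. Take the squares of Lemma 4 and choose $\delta>0$ with $\delta\sum_kU_k\le P/2$. Choose $a_0\le1$ such that $a_0|\bar h|\le1/2$ and $a_0|c_k|\le\delta/2$ for all $k$.

For a scalar $|a|\le a_0$, the measure $R_a=\bar P_a-\delta\sum_kU_k$ is nonnegative, and
$$\bar P_a=R_a+\delta\sum_kU_k,\qquad P_a=R_a+\delta\sum_k\Big(U_k+\frac{ac_k}{\delta}\Box_k\Big).$$

Generate each entry by first drawing a label $\ell_e$. The label is either a point $x$, with probability $R_{a_e}(x)$, or an index $k$, with probability $\delta$. In the first case the entry is $x$. In the second case it is the point $x(A_e,B_e)$ of square $k$. The two bits have correlation $\rho_e=a_ec_k/\delta$ in the true model and are independent in the additive model.

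The labels have the same law in both models. Given the labels, each student's data are a function of that student's own bits, so Lemma 5 applies. Since $|\rho_e|\le C|a_e|$,
$$\sum_e\rho_e^2w_e\le C\kappa^2\sum_ew_e+C\sum_{e:|a_e|>\kappa}a_e^2.$$
Now average over the labels, using convexity of the divergence. The Markov chain $\ell\to X\to\tau$ gives $I(X;\tau|\ell)\le I_a$, and (7) follows. ∎

## B. Free energy and large deviations of the additive model

In this section and the next, $F=F_{\rm fed}$ and $\lambda=\theta F$.

### 1. Hidden variables of the teacher

By the Hubbard–Stratonovich identity, an example can be generated in two steps. First draw $z$ with density proportional to
$$e^{-z^2/2}\cosh^N\!\big(z\sqrt{\hat\beta/N}\big).$$
Then draw independent spins with means $\xi_ig/\sqrt N$, where $g=\sqrt N\tanh(z\sqrt{\hat\beta/N})$.

The displayed function lies between $e^{-z^2/2}$ and $e^{-(1-\hat\beta)z^2/2}$, and it converges pointwise to the latter. Hence $g$ is symmetric, satisfies $\mathbb Ee^{cg^2}\le C$, and converges to $\mathcal N(0,\theta)$ in the quadratic Wasserstein distance $\mathcal W_2$.

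From now on we condition on $\max_\mu|g_\mu|\le\log N$, an event of probability $1-o(1)$. The $g_\mu$ remain i.i.d. and keep the three properties above. Given $(g,\xi)$, the entries of $X$ are independent with laws $P_{a_e}$, where
$$a=g\xi^{\mathsf T}/\sqrt N.$$
We write $\bar{\mathbb P}$ for the model with the same $(g,\xi)$ and entry laws $\bar P_{a_e}$.

### 2. The free energy

Assume $F>0$ and fix $\eta\ge0$. Append to the additive model $\lfloor\eta N\rfloor$ Gaussian rows
$$Y_\mu=\sqrt{F/N}\,g_\mu\xi+\mathcal N(0,\mathrm{Id}_N),$$
with fresh hidden variables $g_\mu$. Let $\mathcal Z_\eta$ be the likelihood ratio of $(X,Y)$ with respect to pure noise, that is, to the model with $a=0$. Put
$$\phi(x)=\tfrac12[x-\log(1+x)],\qquad f(\alpha)=\int_0^\alpha\phi(\lambda q(t,\lambda))\,dt.$$

**Lemma 6.** *For every $t>0$ there is $c>0$ such that, for large $N$,*
$$\bar{\mathbb P}\big(|\log\mathcal Z_\eta-Nf(\alpha+\eta)|>tN\big)\le e^{-cN}.$$

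*Proof. The Gaussian model.* Consider the observation of $\sqrt{\lambda/N}\,\gamma\xi^{\mathsf T}$ in standard Gaussian noise, where $\gamma$ has $\lfloor\alpha N\rfloor$ standard Gaussian entries. Miolane [5, Theorem 1] proved that its expected log-likelihood ratio, divided by $N$, converges to the maximum of
$$\mathcal F=\tfrac12\int_0^{\lambda\alpha p}\Psi(x)\,dx+\alpha\phi(\lambda q)-\tfrac12\lambda\alpha pq$$
over the nonnegative solutions of $q=\Psi(\lambda\alpha p)$ and $p=\lambda q/(1+\lambda q)$.

These are the solutions of (3), and they are stationary points of $\mathcal F$. The zero solution has $\mathcal F=0$. The positive branch emerges continuously from it at $\alpha=\lambda^{-2}$, and along that branch $d\mathcal F/d\alpha=\phi(\lambda q)>0$. The limit is therefore $f(\alpha)$.

The limit is unchanged if $\sqrt\theta\gamma$ is replaced by $g$. To see this, couple the two entrywise in $\mathcal W_2$, and interpolate linearly between the corresponding signal matrices. Call the interpolating matrix $a_s$. Gaussian integration by parts and the Nishimori identity show that the $s$-derivative of the expected log-likelihood ratio is $F\,\mathbb E[\dot a_s^{(1)}\cdot a_s^{(2)}]$, where the superscripts denote two posterior samples. By Cauchy–Schwarz this is $o(N)$.

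*Reduction to the Gaussian model.* Put $S_e=\bar h(X_e)/\sqrt F$. Given the planted matrix $a^*$, these variables are independent and bounded. They have mean $\sqrt Fa_e^*$ and second moment $1+O(N^{-1/2}\log N)$.

For a trial matrix $a$, the square $a_{\mu i}^2$ does not depend on $i$. Taylor expansion therefore gives, uniformly in $a$,
$$\Big|\sum_e\Big[\log(1+a_e\bar h(X_e))-\sqrt Fa_eS_e+\frac F2a_e^2\Big]\Big|\le C\log^2\!N\sum_\mu\Big|\frac1N\sum_iS_{\mu i}^2-1\Big|+C\sqrt N\log^3\!N.$$
The right side has conditional expectation $o(N)$. Up to this error, $\log\mathcal Z_\eta$ equals
$$\Phi(\mathbf y)=\log\mathbb E_a\exp\big(\sqrt F\,a\cdot\mathbf y-F|a|^2/2\big)$$
evaluated at $\mathbf y=(S,Y)$.

For $k=2,3$, the $k$th derivative of $\Phi$ in one entry is $O((\log N/\sqrt N)^k)$. Replace the $S_e$ one at a time by variables with laws $\mathcal N(\sqrt Fa_e^*,1)$. This is Lindeberg's method, as used in [4]. Each replacement changes the expectation by $O((\log N/\sqrt N)^3)$, so the total change is $o(N)$, uniformly in $a^*$.

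In the Gaussian model, the conditional expectation of $\Phi$ given $\xi$ does not depend on $\xi$, by sign symmetry. Hence, uniformly in $\xi$,
$$\bar{\mathbb E}[\log\mathcal Z_\eta|\xi]=Nf(\alpha+\eta)+o(N).\tag{B1}$$

*Concentration.* Write $\mathcal Z_\eta=\mathbb E_{\xi'}\prod_\mu L_\mu(\xi')$, where $L_\mu(\xi')$ is the likelihood ratio of row $\mu$ given the pattern $\xi'$. For a discrete row,
$$L_\mu(\xi')=\mathbb E_g\prod_i\big(1+g\xi'_i\bar h(X_{\mu i})/\sqrt N\big).$$
Jensen's inequality, $\mathbb Eg=0$ and $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give $L_\mu\ge c$.

For $1<r\le2$ and $|x|\le1/2$, we also have $(1+x)^r\le1+rx+C(r-1)x^2$. By Minkowski's inequality, the $L^r$ norm of $L_\mu(\xi')$ under pure noise is at most $\mathbb Ee^{C(r-1)g^2}$. This is bounded for a fixed $r$ close to $1$. Both bounds hold for Gaussian rows as well, by the same two inequalities.

Let $V_\mu$ be $\mathcal Z_\eta$ divided by the same expression with row $\mu$ omitted. As a function of row $\mu$, it is a mixture of the $L_\mu(\xi')$. So it is at least $c$ and has mean $1$ under pure noise. The actual density of that row is $L_\mu(\xi)$, and Hölder's inequality yields
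$$\bar{\mathbb E}\big[V_\mu^{1-1/r}\,\big|\,\xi,\text{ other rows}\big]\le C.$$
Thus $|\log V_\mu|$ has a uniformly bounded conditional exponential moment.

Given $\xi$, the rows are independent. Reveal them one at a time. The $\mu$th martingale increment of $\log\mathcal Z_\eta$ equals that of $\log V_\mu$, so by Jensen's inequality it too has a bounded conditional exponential moment. Bernstein's inequality for martingales and (B1) prove the lemma. ∎

### 3. Excess overlap is exponentially unlikely

**Proposition 7.** *For every $q'>q(\alpha,\lambda)$ there is $c>0$ such that, for large $N$, every randomized estimator $\sigma(X)$ satisfies $\bar{\mathbb P}(Q\ge q')\le e^{-cN}$.*

*Proof.* If $F=0$, the data are independent of $\xi$ and Hoeffding's inequality applies.

Otherwise, set $x=\lambda q'$. Since $q$ is continuous and $\phi$ is strictly increasing, we can choose $\eta,t>0$ with
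$$f(\alpha+\eta)-f(\alpha)+4t<\eta\phi(x).\tag{B2}$$
Test the estimator on the appended Gaussian rows, using the statistic
$$\Lambda=\sum_\mu\Big[\frac{x}{2(1+x)}(\sigma\cdot Y_\mu)^2-\frac12\log(1+x)\Big].$$

For fixed $\sigma$, the variable $e^\Lambda$ has mean $1$ under pure noise. The density of $Y$ given $(X,\sigma)$, relative to pure noise, is $\mathcal Z_\eta/\mathcal Z_0$. Hence $\bar{\mathbb E}[e^\Lambda\mathcal Z_0/\mathcal Z_\eta]=1$. Markov's inequality and Lemma 6 show that, except with probability $e^{-cN}$,
$$\Lambda\le N[f(\alpha+\eta)-f(\alpha)+3t].\tag{B3}$$

Now condition on any $(\xi,\sigma)$ with $Q\ge q'$. The summands of $\Lambda$ are i.i.d. with bounded variance. Their mean is at least $\phi(x)-o(1)$, because $\mathbb E(\sigma\cdot Y_\mu)^2=1+\lambda Q+o(1)$. Thus $\Lambda\ge N[\eta\phi(x)-t]$ with conditional probability at least $1/2$. By (B2), this violates (B3). Therefore $\bar{\mathbb P}(Q\ge q')\le2e^{-cN}$. ∎

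### 4. Proof of Theorem 1(b)

Let $D$ be the divergence of the law of $(g,\xi,\tau)$ under $\mathbb P$ from its law under $\bar{\mathbb P}$. Before the conditioning of Sec. B.1, the Markov chain $a\to X\to\tau$ gives $\mathbb EI_a\le I(X;\tau)$. After it, we therefore have $\mathbb EI_a\le2bN^2$. Theorem 3 with $\kappa=K/\sqrt N$ yields
$$D\le CN\big(K^2b+\mathbb E[g^2\mathbf 1_{|g|>K}]\big)+C.$$

Let $\mathcal E=\{Q\ge q_{\rm fed}+\varepsilon\}$. Data processing and Proposition 7 give
$$\mathbb P(\mathcal E)\le\frac{D+\log2}{\log(1/\bar{\mathbb P}(\mathcal E))}\le C_\varepsilon\big(K^2b+\mathbb E[g^2\mathbf 1_{|g|>K}]\big)+o(1).$$
Choose $K$ large and then $b$ small, so that the first term on the right is at most $\varepsilon/2$. Removing the conditioning adds $o(1)$. ∎

## C. An optimal federated protocol

We prove Theorem 1(a). We may assume $\alpha\lambda^2>1$, since otherwise $q_{\rm fed}=0$. All limits in this section hold in probability.

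### 1. The additive score matrix

Write $\bar h=\sum_uf_u$. The matrix $S_e=\bar h(X_e)/\sqrt F$ is then a sum of matrices, each known to one student. Multiplying a public vector by a submatrix of $S$, or by its transpose, takes one round and $O(N)$ numbers.

In the true model, $\mathbb E[S_e|a]=\sqrt Fa_e$, because $\mathbb E_Ph\bar h=F$. Couple each $X_e$, independently, to a variable $X_e^0$ of law $P$, with mismatch probability at most $|a_e|$. The matrix $G_e=\bar h(X^0_e)/\sqrt F$ has bounded i.i.d. entries of mean zero and variance one, and it is independent of $(g,\xi)$.

Given $a$, the entries of $S-\sqrt Fa-G$ are independent, centered and bounded, with variance $O(N^{-1/2}\log N)$. By the matrix Bernstein inequality, this matrix has norm $o(\sqrt N)$. Coupling $g/\sqrt\theta$ to a standard Gaussian vector $\gamma$, we obtain
$$\big\|S-\sqrt{\lambda/N}\,\gamma\xi^{\mathsf T}-G\big\|=o(\sqrt N).\tag{C1}$$

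Reserve $\lfloor\eta N\rfloor$ rows, where $\eta$ is small enough that $\alpha'=\alpha-\eta$ satisfies $\alpha'\lambda^2>1$. Call the reserved block $S'$. Let $H$ be the remaining *main* block, divided by $\sqrt N$.

### 2. An informative starting point

We use the singular-value transition for a rank-one deformation of a matrix with bounded i.i.d. entries [16]. In our normalization, it states that the noise part of $H$ has norm tending to $1+\sqrt{\alpha'}$, while for $\alpha'\lambda^2>1$,
$$\|H\|\to\sqrt{(1+\lambda)(\alpha'+1/\lambda)}>1+\sqrt{\alpha'}.$$
After $O(\log N)$ power iterations from a random vector, the students hold a unit vector $\sigma$ with $|H\sigma|\ge1+\sqrt{\alpha'}+c$. By (C1), this forces $|\sigma\cdot\xi|\ge c_1\sqrt N$ for a constant $c_1>0$.

This vector depends on the noise in $H$. We use the reserved rows to remove that dependence. Split the columns into halves $I$ and $J$, and put $k=\sigma_I\cdot\xi_I/\sqrt N$. For at least one of the two choices of $I$, we have $|k|\ge c_1/2$. For each choice, the students compute
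$$\omega=S'_I\sigma_I,\qquad w=S_J'^{\mathsf T}\omega/|\omega|.$$

We analyze each choice separately, conditionally on $\xi$ and on all variables of the main block. The error in (C1) changes $\omega$ by $o(\sqrt N)$. When $|k|$ is bounded below, it changes $w$ by $o(\sqrt N)$ too, so we may drop it.

The entries $\omega_\mu=\sqrt\lambda k\gamma_\mu+(G_I\sigma_I)_\mu$ are then i.i.d. and uniformly sub-Gaussian. Hence
$$|\omega|^2/(\eta N)=|\sigma_I|^2+\lambda k^2+o(1).$$
The students thus know $|k|$ up to $o(1)$, and they select a half with $|k|\ge c_1/3$. For such a half,
$$w=d\,\xi_J+G_J^{\mathsf T}\omega/|\omega|+o(\sqrt N),\qquad d=\lambda k\sqrt{\frac{\eta}{|\sigma_I|^2+\lambda k^2}}.$$

The reserved noise block $G_J$ is independent of $\omega$, and $\max_\mu|\omega_\mu|/|\omega|\to0$. Given $\omega$, the coordinates of $G_J^{\mathsf T}\omega/|\omega|$ are i.i.d. and converge to $\mathcal N(0,1)$ in $\mathcal W_2$, by the central limit theorem. This vector can therefore be coupled, within $o(\sqrt N)$, to a standard Gaussian vector independent of the conditioning.

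The number $|d|$ is known up to $o(1)$ and is at least $2d_0$, for a constant $d_0>0$. By rescaling $w$ and adding fresh Gaussian noise, the students obtain
$$w'=\pm(d_0\xi_J+\zeta_J)+o(\sqrt N),$$
where $\zeta_J$ is standard Gaussian and independent of $\xi$ and of the main block. Set $m^0=\tanh(d_0w')$ on $J$ and $m^0=0$ on $I$.

The iteration below is odd, so we may take the sign to be positive. Then both $m^0\cdot\xi/N$ and $|m^0|^2/N$ tend to $q_0=\Psi(d_0^2)/2>0$.

### 3. Message passing

Put
$$k_t=\frac{\sqrt\lambda}{1+\lambda q_t},\qquad x_t=\frac{\alpha'\lambda^2q_t}{1+\lambda q_t},\qquad q_{t+1}=\Psi(x_t).$$
Starting from $z^{-1}=0$, the students iterate
$$\begin{aligned}z^t&=k_t\big[Hm^t-\sqrt\lambda(1-q_t)z^{t-1}\big],\\ m^{t+1}&=\tanh\!\big(\sqrt\lambda\,[H^{\mathsf T}z^t-\alpha'k_tm^t]\big).\end{aligned}\tag{C2}$$

We use state evolution for approximate message passing. For a fixed number of Lipschitz steps, and an initialization independent of the noise, it states that each Onsager-corrected field converges in empirical $\mathcal W_2$ distance to its signal term plus an independent Gaussian. The variance of that Gaussian is the limiting squared norm of the multiplied vector, divided by $N$. This was proved for Gaussian noise in [17] and extended to rectangular matrices with independent entries in [18]. The nondegeneracy condition of [18] holds here, since each iterate is strictly monotone in a new Gaussian component. Our $o(\sqrt N)$ errors remain $o(\sqrt N)$ over finitely many Lipschitz steps.

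Applied inductively to (C2), the theorem gives the limit $\sqrt\lambda q_t\gamma+\sqrt{q_t}\,\zeta$ for the first bracket. It gives the limit $x_t\xi+\sqrt{x_t}\,\zeta$ for the argument of $\tanh$. Since $\mathbb E\tanh^2(x+\sqrt x\zeta)=\Psi(x)$, both $m^t\cdot\xi/N$ and $|m^t|^2/N$ tend to $q_t$. The output $m^t/|m^t|$ therefore has $Q\to q_t$.

By monotonicity and concavity in (3), $q_t\to q(\alpha',\lambda)$. Taking $\eta$ small and then $t$ large gives the required overlap.

The protocol uses $O(\log N)$ multiplications by matrices of bounded norm. With high probability, all numbers and all error amplification factors are polynomial in $N$. Rounding each number to $O(\log N)$ bits therefore changes the output by $o(1)$. The total communication is $O(N\log^2N)$ bits, which proves Theorem 1(a). ∎

For Theorem 1(c), regard the pooled observation as belonging to a single student. Then $\bar h=h$, and the additive model is the true model. The protocol above and Proposition 7 give the two assertions. ∎

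## D. Explicit formulas for independent noise

Take $s$ uniform, and put $h_u=\mathbb E[s|x^u]$. Then $\mathbb Eh_u=0$ and $\mathbb E[h_us]=F_u$, so $\mathbb E[h_u|s]=F_us$. Conditional independence gives $\mathbb E[h_v|x^u]=F_vh_u$ for $v\ne u$. Consequently, the additive function
$$\frac1{1+T}\sum_v\frac{h_v}{1-F_v}$$
has conditional mean $h_u$ given $x^u$, for every $u$. The same is true of $h=\mathbb E[s|x]$, so this function is $\bar h$. Hence $F_{\rm fed}=\mathbb E[\bar hs]=T/(1+T)$, which is (5).

Put $\ell_u=\frac12\log[W^u(x^u|+1)/W^u(x^u|-1)]$. From the definition of $h$,
$$1-F_{\rm pool}=\sum_{x:\,W_+W_->0}\frac{\sqrt{W_+(x)W_-(x)}}{\cosh\sum_u\ell_u}.\tag{D1}$$

**Spin flips.** Here $h=\tanh\sum_uJ_ux^u$, with $J_u=\operatorname{artanh}r_u>0$. An odd function of at most two signs is linear, so $h$ is additive for $y\le2$.

For $y\ge3$, set $x^3=\dots=x^y=1$ and let $J=\sum_{u\ge3}J_u>0$. The function
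$$\tanh(J+t)+\tanh(J-t)=\frac{2\sinh2J}{\cosh2J+\cosh2t}$$
takes different values at $t=J_1+J_2$ and $t=J_1-J_2$. Thus the mixed difference of $h$ in $(x^1,x^2)$ is nonzero, and $h$ is not additive. Equation (6) follows from (5) and from (D1) with $\cosh\ge1$.

**Symmetric channels.** The weight $\sqrt{W_+W_-}$ is invariant under the involution that changes the sign of any one $\ell_u$. Averaging over these signs and using Jensen's inequality,
$$\mathbb E_\pm\frac1{\cosh\sum_u\pm\ell_u}\ge\frac1{\prod_u\cosh\ell_u}.$$
Apply (D1) to all the students together and to each student alone. This gives
$$1-F_{\rm pool}\ge\prod_u(1-F_u)\ge e^{-T}.$$
Hence $F_{\rm pool}/F_{\rm fed}\le(1-e^{-T})(1+1/T)$. The channels with missing entries approach equality as $y\to\infty$ with $yp\to T$. This proves Corollary 2. ∎
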